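# Likelihood inference for products of bivariate copulas beyond trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A product of bivariate copulas over the edges of a graph has an explicit distribution function. Its likelihood, however, is an exponentially long sum over hidden labels, and the usual exact algorithms need a tree-like graph. We prove an entropy inequality for the law of the labels given the data. When the cross-ratios of the factors are bounded above and away from zero, its constant depends neither on the dimension $d$ nor on the graph. The plain Gibbs sampler then converges in $O(\log d)$ sweeps at every data point, and this order is optimal. On graphs of bounded degree, a block version takes near-linear expected time on data drawn from a product copula. It needs only smooth factors with locally uniform bounds on their densities, so Gumbel copulas are allowed. In both cases the gradient of the log-likelihood is obtained, to fixed accuracy, in near-linear time. For arbitrary absolutely continuous bivariate factors, the likelihood of a draw from the model can be approximated in polynomial time with high probability. The same statement for factors with up to three arguments would give a polynomial algorithm for learning parity with noise.

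## 1 Introduction

Assembling bivariate pieces is a classical remedy for the shortage of flexible copulas in high dimension. Mazo, Girard and Forbes [17] proposed to attach a bivariate copula to each edge of a graph and to multiply these copulas after a power transformation of their arguments. The result, called a PBC copula, is an instance of Liebscher's construction [15] and of a cumulative distribution network [10]. It is well defined on any graph, it has no parameter constraints, and it is easy to simulate.

Fitting the model is harder, because its density is a mixed derivative of order $d$ of a product. In [17] the graph is assumed to be a tree, so that this derivative can be computed by message passing. The junction tree algorithm of [11] accepts cycles, but its cost is exponential in the treewidth, which rules out large spatial lattices. Silva [22] wrote the density as a sum over hidden labels and suggested drawing them with a Gibbs sampler, while warning that it could mix badly. Similar samplers are used for max-stable processes [8, 12], where their speed is assessed by simulation.

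Approximate counting gives some partial answers. If all the factors are totally positive of order 2 (TP2), the density is a partition function of matchings with nonnegative weights (see Section 2). Matchings can be sampled in polynomial time [14], and much faster chains are now known [5, 6, 7, 19]. Without the TP2 property the weights can be negative, and these results do not apply. The gadgets of [18], combined with the recent approximation scheme for perfect matchings [21], offer a route to polynomial time for general bivariate factors. That route says nothing about the Gibbs sampler, nor about a cost comparable to that of a tree.

The main contribution of this paper is to show that cycles cost only logarithmic factors when simulating the labels or approximating the gradient of the log-likelihood. This is proved in two settings:

- for any graph and any data point, when the cross-ratios of the factors are bounded above and away from zero;
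- for graphs of bounded degree and data drawn from a PBC copula, when the factors are smooth with locally uniform bounds on their densities. Extreme-value factors such as Gumbel copulas are allowed.

No weak dependence or sign condition is imposed. We also prove polynomial-time approximability of the likelihood on the model's own samples, for all absolutely continuous bivariate factors. Under a standard cryptographic assumption, this last property fails once a factor may have three arguments. Singular factors are not treated, and for Gumbel factors on graphs of unbounded degree we obtain only a polynomial bound.

The main proof compares two independent sets of labels. Once the unordered pair of labels at each vertex is revealed, what remains is an Ising model without external field on disjoint paths and cycles, whatever the graph. Superposing two configurations goes back to the study of matchings [14, 18]. Here it is used to prove an approximate tensorization of entropy, in the sense of [4]. The passage from one-site marginals to the full entropy follows the martingale method of [16], in a local-to-global form close to that of [6].

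The paper is organized as follows. Section 2 introduces the labels and the cross-ratios. Section 3 states the entropy inequality, and Section 4 applies it to simulation and inference. Section 5 deals with trivariate factors. All proofs are given in the Appendix.

## 2 Product of bivariate copulas and hidden labels

Let $S$ be the edge set of a simple graph on $\{1,\dots,d\}$, in which vertex $i$ has $n_i\ge1$ neighbors. Given absolutely continuous bivariate copulas $C_{ij}$, the PBC copula is

$$\overline C(u)=\prod_{\{ij\}\in S}C_{ij}(v_i,v_j),\qquad v_i=u_i^{1/n_i}. \tag{1}$$

To simulate it, draw independent pairs $(X_{ij},X_{ji})\sim C_{ij}$ and put $V_i=\max_jX_{ij}$ and $U_i=V_i^{n_i}$. The *label* $\sigma_i$ is the almost surely unique neighbor $j$ attaining the maximum. An edge $\{ij\}$ is *mutual* if $\sigma_i=j$ and $\sigma_j=i$. The mutual edges form a matching $M(\sigma)$, so there are at most $d/2$ of them.

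Write $w_{ij}^{\alpha\beta}=\partial_{v_i}^\alpha\partial_{v_j}^\beta C_{ij}(v_i,v_j)$ for $\alpha,\beta\in\{0,1\}$. When these numbers are positive, set

$$p_{ij}=\frac{w_{ij}^{10}}{w_{ij}^{00}},\qquad p_{ji}=\frac{w_{ij}^{01}}{w_{ij}^{00}},\qquad r_{ij}=\frac{w_{ij}^{00}\,w_{ij}^{11}}{w_{ij}^{10}\,w_{ij}^{01}}.$$

The number $r_{ij}$ is the *cross-ratio* of survival analysis [20], computed here for a distribution function. The first formula below is that of [22].

**Proposition 1.** *The pair $(V,\sigma)$ has density*

$$w(v,\sigma)=\prod_{\{ij\}\in S}w_{ij}^{\mathbf 1\{\sigma_i=j\}\,\mathbf 1\{\sigma_j=i\}}.$$

*Thus $V$ has density $g=\sum_\sigma w(\cdot,\sigma)$, and (1) has density $\overline c(u)=g(v)\prod_iv_i/(n_iu_i)$. If all the $w_{ij}^{\alpha\beta}$ are positive, the law of the labels given $U=u$ is*

$$\pi(\sigma)=\frac1Z\prod_ip_{i\sigma_i}\prod_{\{ij\}\in M(\sigma)}r_{ij}, \tag{2}$$

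*and its normalizing constant satisfies $g(v)=\overline C(u)Z$.*

Writing $r_{ij}=1+(r_{ij}-1)$ expresses $Z$ as a sum over matchings. An edge of the matching has weight $(r_{ij}-1)p_{ij}p_{ji}$ and an unmatched vertex has weight $\sum_jp_{ij}$. For TP2 factors, $r_{ij}\ge1$ and these weights are nonnegative.

**Example 1.** The Clayton copula with parameter $\theta>0$ has constant cross-ratio $1+\theta$. A copula whose density lies between two constants $m>0$ and $m'$ has its cross-ratio between $(m/m')^2$ and $(m'/m)^2$. This covers Frank copulas with positive or negative dependence.

**Example 2.** The Gumbel copula with parameter $\theta>1$ has cross-ratio $1+(\theta-1)/(-\log C_{ij})$, which is unbounded near $(1,1)$.

## 3 The entropy inequality

Partition the vertices into $q$ blocks. One update of the *block Gibbs sampler* picks a block uniformly at random and redraws its labels from $\pi$, given the other labels. A *sweep* consists of $q$ updates. If the blocks are single vertices, this is the plain Gibbs sampler, which sets $\sigma_i=j$ with probability proportional to $p_{ij}\,r_{ij}^{\mathbf 1\{\sigma_j=i\}}$.

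Let $\mathrm{KL}$ denote relative entropy. For a distribution $\nu$ of the labels and a set $B$ of vertices, put

$$D_B(\nu)=E_\nu\,\mathrm{KL}\big(\nu(\sigma_B\in\cdot\mid\sigma_{B^c})\,\big\|\,\pi(\sigma_B\in\cdot\mid\sigma_{B^c})\big).$$

This is the amount by which redrawing $\sigma_B$ decreases $\mathrm{KL}(\nu\|\pi)$. Throughout, $R\ge1$ and $\varepsilon,\delta\in(0,1/2)$.

**Theorem 1.** *Let $\pi$ be given by (2), with positive weights, on an arbitrary graph. Suppose that the blocks have at most $b$ vertices, and that $1/R\le r_{ij}\le R$ for every edge joining two different blocks. Put $K=34\,b^3R^7$.*

*(i) For every distribution $\nu$,*
$$\mathrm{KL}(\nu\|\pi)\le K\sum_{\text{blocks }B}D_B(\nu).$$

*(ii) From any initial labels, after at least $3K\log(3dR/\varepsilon)$ sweeps, the law of the sampler is within $\varepsilon$ of $\pi$ in total variation.*

The constant $K$ does not involve the dimension, the degrees, the weights $p_{ij}$, or the cross-ratios inside blocks. The exponent $7$ has not been optimized. The next result shows that neither the factor $\log d$ nor a polynomial dependence on $R$ can be avoided.

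**Proposition 2.** *Take a cycle of even length $d$, Clayton factors with parameter $R-1>0$, and $u=(1/2,\dots,1/2)$. For some initial labels, the plain Gibbs sampler is at total variation distance more than $1/2$ from $\pi$ as long as the number of sweeps is less than*

$$\frac{R+1}8\,\log\frac d{32(R+1)}.$$

## 4 Simulation and inference

In this section an arithmetic operation, a uniform random draw, and an evaluation of an elementary function or of some $w_{ij}^{\alpha\beta}$ each count as one operation. A copula is called *smooth* if it is twice continuously differentiable on $(0,1)^2$ with a positive density. Two settings are considered.

**(A)** The factors are smooth and their cross-ratios lie in $[1/R,R]$. The graph and the point $u\in(0,1)^d$ are arbitrary. We put $\ell=1$, and implied constants are polynomial in $R$.

**(B)** The degrees are at most $\Delta$. The factors belong to a family of smooth copulas whose densities are bounded above and away from zero on each compact subset of $(0,1)^2$, uniformly over the family. The point $u$ is drawn from some PBC copula on the same graph. We put $\ell=\log^3d$. Implied constants depend only on $\Delta$ and on the family, and expected costs include the average over $u$.

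Setting (A) contains Example 1. Setting (B) contains the Gumbel, Gaussian and Student families, with parameters in a compact set of nonsingular values. In (B), the factors that generate $u$ may differ from those at which the likelihood is evaluated, as happens during estimation.

### 4.1 Simulation

**Theorem 2.** *In settings (A) and (B), labels whose law given $u$ is within $\varepsilon$ of $\pi$ in total variation can be drawn with $O(\ell\,|S|\log(d/\varepsilon))$ expected operations.*

In setting (A) the algorithm is the plain Gibbs sampler. In setting (B), each vertex whose observation is very close to $0$ or $1$ is put in the same block as its neighbors. For comparison, merely reading the model takes $|S|$ operations.

### 4.2 Inference

Suppose that the $w_{ij}^{\alpha\beta}$ depend differentiably on a parameter $\theta_{ij}$. Differentiating the sum in Proposition 1 gives

$$\frac{\partial\log\overline c(u)}{\partial\theta_{ij}}=\sum_{\alpha,\beta}\pi_{ij}^{\alpha\beta}\,\frac{\partial\log w_{ij}^{\alpha\beta}}{\partial\theta_{ij}}, \tag{3}$$

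where $\pi_{ij}^{\alpha\beta}$ is the probability under $\pi$ that $\mathbf 1\{\sigma_i=j\}=\alpha$ and $\mathbf 1\{\sigma_j=i\}=\beta$.

**Theorem 3.** *In settings (A) and (B), each of the following can be computed with success probability at least $3/4$ given $u$.*

*(i) All the $\pi_{ij}^{\alpha\beta}$ to within $\varepsilon$, with $O(\ell\,|S|\,\varepsilon^{-2}\log^2(d/\varepsilon))$ expected operations. The resulting error in (3) is at most $\varepsilon\sum_{\alpha,\beta}|\partial\log w_{ij}^{\alpha\beta}/\partial\theta_{ij}|$.*

*(ii) The likelihood $\overline c(u)$ to relative error $\varepsilon$, with $O(\ell\,d\,|S|\,\varepsilon^{-2}\log(d/\varepsilon))$ expected operations.*

Taking medians over $O(\log(1/\delta))$ runs reduces the failure probability to $\delta$. If polynomial time is enough, all regularity conditions can be dropped.

**Theorem 4.** *Let the graph be arbitrary, let the factors be absolutely continuous, and let $U$ be drawn from (1). There is a randomized algorithm which, given $U$ and the numbers $w_{ij}^{\alpha\beta}$ at $U$, returns $\overline c(U)$ to relative error $\varepsilon$ with probability at least $1-\delta$. Its number of operations is bounded by a universal polynomial in $d$, $1/\varepsilon$ and $1/\delta$.*

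Here the probability is taken over both $U$ and the algorithm. The proof does not use [21].

## 5 Products of trivariate copulas

Now let $S$ be a list of sets of at most three vertices, with repetitions allowed. Let $n_i$ be the number of its members that contain $i$, and consider the Liebscher product

$$\overline C(u)=\prod_{s\in S}C_s\big((u_i^{1/n_i})_{i\in s}\big). \tag{4}$$

Very simple factors are enough for our purpose. Given an integer $1/p\ge2$, let $C_s$ be the mixture of the uniform law on $(1-p,1]^s$, with weight $p$, and the uniform law on $[0,1-p]^s$, with weight $1-p$. This is a copula with a piecewise constant density. In the next statement, time is counted in bit operations and the data point is supplied to any requested precision.

**Theorem 5.** *Suppose that a randomized algorithm, given $S$, $p$ and a draw $U$ from (4), returns $\overline c(U)$ to relative error $\varepsilon$ with probability at least $1-\delta$, in time polynomial in $|S|$, $1/p$, $1/\varepsilon$ and $1/\delta$.*

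*Let $H$ be any matrix over $\mathbf F_2$ with $n$ columns and at most $n$ rows, and let $e$ have independent Bernoulli$(1/4)$ entries. Then, from $H$ and $He$, all the probabilities $P(e_j=1\mid He)$ can be computed to within $\gamma$, with probability at least $1-\gamma$, in time polynomial in $n$ and $1/\gamma$. In particular, learning parity with noise rate $1/4$ can be solved in polynomial time.*

Learning parity with noise is the problem of recovering $x\in\mathbf F_2^k$ from $A$ and $Ax+e$, where $A$ is a uniformly random matrix with polynomially many rows [3]. Its hardness is a standard assumption in cryptography. Under this assumption, two is the largest number of arguments per factor for which Theorem 4 holds.

## A Appendix

### Proof of Proposition 1

The event that $V\in dv$ and the labels equal $\sigma$ requires $X_{ij}\in dv_i$ when $\sigma_i=j$, and $X_{ij}<v_i$ otherwise. Independence of the pairs gives $w$, and a change of variables gives $\overline c$. The rest follows from $w_{ij}^{\alpha\beta}=w_{ij}^{00}\,p_{ij}^\alpha\,p_{ji}^\beta\,r_{ij}^{\alpha\beta}$. ∎

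### Proof of Theorem 1

We enlarge the class (2) slightly by allowing each vertex to have extra labels, with positive weights, that are not among its neighbors. The enlarged class is stable under conditioning. Indeed, conditioning on $\sigma_k=x$ deletes the vertex $k$, turns the label $k$ into an extra label of its former neighbors, and multiplies $p_{xk}$ by $r_{xk}$ if $x$ is one of them. The bounds $b$ and $R$ are preserved.

Write $B(i)$ for the block of $i$, and $\nu_i$, $\pi_i$ for the marginal laws of $\sigma_i$. Put

$$h_i^2=\sum_x\Big(\sqrt{\nu_i(x)}-\sqrt{\pi_i(x)}\Big)^2.$$

**Lemma 1.** *We have $\sum_ih_i^2\le8bR^6\sum_iD_{B(i)}(\nu)$.*

*Proof.* Consider two sets of labels $\sigma$ and $\tau$. Let $T_i=\{\sigma_i,\tau_i\}$ be the unordered pair at $i$, and let $T=(T_i)_i$. Order the labels arbitrarily, and let $s_i$ equal $1$, $-1$ or $0$ according as $\sigma_i<\tau_i$, $\sigma_i>\tau_i$ or $\sigma_i=\tau_i$. Call $i$ *active* if $|T_i|=2$. The pair $(T,s)$ determines $(\sigma,\tau)$.

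*Step 1: the law of $s$ given $T$ under $\pi\otimes\pi$.* The product $\prod_ip_{i\sigma_i}p_{i\tau_i}$ depends only on $T$. For an edge $\{ij\}$, let $\alpha,\alpha',\beta,\beta'$ be the indicators of $\sigma_i=j$, $\tau_i=j$, $\sigma_j=i$ and $\tau_j=i$. The exponent of $r_{ij}$ in $\pi(\sigma)\pi(\tau)$ is

$$\alpha\beta+\alpha'\beta'=\tfrac12(\alpha+\alpha')(\beta+\beta')+\tfrac12(\alpha-\alpha')(\beta-\beta').$$

The first term depends only on $T$. The second vanishes unless $i$ and $j$ are active, $j\in T_i$ and $i\in T_j$. In that case we call $\{ij\}$ a *bond*, and the second term equals $\pm s_is_j/2$, with a sign determined by $T$. The conditional law of the active spins is therefore proportional to

$$\exp\Big(\sum_{\text{bonds }\{ij\}}J_{ij}s_is_j\Big),\qquad|J_{ij}|=\tfrac12|\log r_{ij}|. \tag{5}$$

Since $T_i$ has at most two elements, each vertex lies on at most two bonds. The bonds thus form disjoint paths and cycles.

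*Step 2: a linear relation.* Fix $T$ and an active vertex $i$. Let $P_i$ be the set of vertices joined to $i$ by paths of bonds inside $B(i)$. At most two bonds leave $P_i$, and they end in other blocks.

Under (5), given the spins outside $B(i)$, the spins of $P_i$ have a law proportional to $\mu(s)e^{f(s)}$. Here $\mu$ is invariant under $s\mapsto-s$, and $f$ is the contribution of the leaving bonds. The function $f$ is odd and $|f|\le\log R$. The conditional mean of $s_i$ is then $E_\mu[s_i\sinh f]/E_\mu[\cosh f]$, whose absolute value is at most

$$\kappa=\tanh(\log R)=\frac{R^2-1}{R^2+1}.$$

This mean is an odd function of at most two outside spins. Any such function is linear, a fact already used by Glauber [9] for the Ising chain. Hence

$$E_{\pi\otimes\pi}[s_i\mid T,s_{B(i)^c}]=\sum_lA_{il}s_l,\qquad\sum_l|A_{il}|\le\kappa. \tag{6}$$

The matrix $A$ depends only on $T$, and $A_{il}=0$ unless $l$ is within $b$ bonds of $i$. Its rows at inactive vertices are set to zero.

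*Step 3: inverting the relation.* From now on $E$ refers to $\nu\otimes\pi$. Put $m=E[s\mid T]$ and $\xi=m-Am$, so that $m=\sum_{k\ge0}A^k\xi$.

The number $|(A^k\xi)_i|$ is at most $\kappa^k$ times the largest $|\xi_l|$ with $l$ within $kb$ bonds of $i$. Each $l$ is that close to at most $2kb+1$ vertices. In Euclidean norm, therefore, $\|A^k\xi\|^2\le\kappa^{2k}(2kb+1)\|\xi\|^2$. The triangle and Cauchy–Schwarz inequalities give

$$\|m\|^2\le\Big(\sum_k\kappa^k\Big)\Big(\sum_k\kappa^k\,2b(k+1)\Big)\|\xi\|^2=\frac{2b}{(1-\kappa)^3}\|\xi\|^2\le2bR^6\|\xi\|^2.$$

Let $\mathcal G_i$ be generated by $T$ and $s_{B(i)^c}$. By (6),

$$\xi_i=E\big[\,E[s_i\mid\mathcal G_i]-E_{\pi\otimes\pi}[s_i\mid\mathcal G_i]\ \big|\ T\,\big].$$

By the inequalities of Jensen and Pinsker, $E\xi_i^2$ is at most twice the mean relative entropy between the two conditional laws of $s_i$ given $\mathcal G_i$. By the chain rule, this entropy is at most that of $(\sigma_{B(i)},\tau_{B(i)})$ given the labels of both copies outside $B(i)$. The latter equals $D_{B(i)}(\nu)$, because $\tau$ is independent of $\sigma$ and has law $\pi$ under both measures. Consequently

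$$\sum_iEm_i^2\le4bR^6\sum_iD_{B(i)}(\nu). \tag{7}$$

*Step 4: return to the marginals.* Let $\bar m_i=E[s_i\mid T_i]=E[m_i\mid T_i]$. For $x<y$, put $a=\nu_i(x)\pi_i(y)$ and $a'=\nu_i(y)\pi_i(x)$. The event $T_i=\{x,y\}$ has probability $a+a'$, and on it $\bar m_i=(a-a')/(a+a')$. It therefore contributes $2\sqrt{aa'}$ to $E\sqrt{1-\bar m_i^2}$. The event $T_i=\{x\}$ contributes $\nu_i(x)\pi_i(x)$. With $\rho=\sum_x\sqrt{\nu_i(x)\pi_i(x)}\le1$, we obtain

$$\rho^2=E\sqrt{1-\bar m_i^2}\ge1-E\bar m_i^2\ge1-Em_i^2.$$

Thus $h_i^2=2(1-\rho)\le2(1-\rho^2)\le2Em_i^2$, and (7) completes the proof. ∎

**Lemma 2.** *We have $\mathrm{KL}(\nu_i\|\pi_i)\le4bR\,h_i^2+2D_{B(i)}(\nu)$.*

*Proof.* Let $\omega=E_\nu\,\pi(\sigma_i\in\cdot\mid\sigma_{B(i)^c})$. Convexity of relative entropy and data processing give $\mathrm{KL}(\nu_i\|\omega)\le D_{B(i)}(\nu)$.

In a given configuration of $B(i)$, each vertex points along at most one edge. Changing the outside labels therefore multiplies the weight of that configuration by a factor in $[R^{-b},R^b]$. It follows that $\omega\le\Gamma\pi_i$, with $\Gamma=R^{2b}$.

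Let $\varphi(t)=t\log t-t+1\ge0$. We use the classical bound (see [2])

$$\varphi(t)\le(2+\log^+t)(\sqrt t-1)^2. \tag{8}$$

It follows from $\varphi(t)=\int_1^{\sqrt t}4y\log y\,dy$ and $|y\log y|\le|y-1|(1+\log^+y)$.

Write $\mathrm{KL}(\nu_i\|\pi_i)=\sum_x\pi_i(x)\varphi(t_x)$, where $t_x=\nu_i(x)/\pi_i(x)$. By (8), the terms with $t_x\le e^2\Gamma^2$ add up to at most $(4+4b\log R)h_i^2\le4bR\,h_i^2$. For each of the other terms,

$$\omega(x)\,\varphi\Big(\frac{\nu_i(x)}{\omega(x)}\Big)\ge\nu_i(x)\Big(\log\frac{t_x}\Gamma-1\Big)\ge\tfrac12\nu_i(x)\log t_x\ge\tfrac12\pi_i(x)\varphi(t_x).$$

These terms therefore add up to at most $2\,\mathrm{KL}(\nu_i\|\omega)$. ∎

*Proof of (i).* Put $K_0=34b^2R^7$. The two lemmas give

$$\sum_i\mathrm{KL}(\nu_i\|\pi_i)\le K_0\sum_iD_{B(i)}(\nu). \tag{9}$$

We show by induction on $d$, within the enlarged class, that $\mathrm{KL}(\nu\|\pi)$ is also bounded by the right-hand side of (9). This is clear for $d=1$.

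For $d>1$, condition on $\sigma_k$ and apply the induction hypothesis with the blocks $B\setminus\{k\}$. By the chain rule, $D_{B\setminus\{k\}}(\nu)\le D_B(\nu)$, and so

$$\mathrm{KL}(\nu\|\pi)\le\mathrm{KL}(\nu_k\|\pi_k)+K_0\sum_{i\ne k}D_{B(i)}(\nu).$$

Average over $k$ and use (9). The first term contributes at most a fraction $1/d$ of $K_0\sum_iD_{B(i)}(\nu)$, and the second contributes a fraction $(d-1)/d$. This closes the induction. Each block appears at most $b$ times in the sum, which proves (i).

*Proof of (ii).* By (i) and convexity, one update multiplies the relative entropy by at most $1-1/(Kq)$.

Let $\pi^0$ be the product measure over blocks obtained by setting $r_{ij}=1$ on all edges between blocks. Then $\pi^0\le R^d\pi$. Whatever the current state, an update of $B$ produces a given configuration with probability at most $R^{2|B|}$ times its probability under $\pi^0$.

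The first $\lceil q\log(2d/\varepsilon)\rceil$ updates visit every block, except with probability at most $\varepsilon/2$. Condition on a sequence of blocks that does so. Considering the last update of each block shows that the current law is at most $R^{2d}\pi^0\le R^{3d}\pi$. Its relative entropy is thus at most $3d\log R$.

After $\lceil2Kq\log(3dR/\varepsilon)\rceil$ further updates, the relative entropy is at most $\varepsilon^2/3$. By Pinsker's inequality, the total variation distance is then at most $\varepsilon/2$. The two stages together take at most $3Kq\log(3dR/\varepsilon)$ updates, and later updates do not increase the distance. ∎

### Proof of Proposition 2

We use Wilson's method [24]. All the $p_{ij}$ are equal, and $r_{ij}=R$. Put $y_i=(-1)^i$ if $\sigma_i=i+1$, and $y_i=-(-1)^i$ otherwise. The number of mutual edges is $\sum_i(1+y_iy_{i+1})/4$. Hence the conditional mean of $y_i$ is $\frac{R-1}{R+1}(y_{i-1}+y_{i+1})/2$.

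Let $Y_t$ be the value of $\sum_iy_i$ after $t$ updates, starting from $Y_0=d$. Then

$$E[Y_{t+1}\mid\text{current state}]=\lambda Y_t,\qquad\lambda=1-\frac2{d(R+1)}.$$

Since $|Y_{t+1}-Y_t|\le2$, we have $\operatorname{Var}Y_{t+1}\le\lambda^2\operatorname{Var}Y_t+4$. Thus $EY_t=\lambda^td$ and $\operatorname{Var}Y_t\le2d(R+1)$. Letting $t\to\infty$ shows that under $\pi$ the mean is zero and the same variance bound holds.

Chebyshev's inequality at the threshold $\lambda^td/2$ shows that the distance to $\pi$ is at least $1-16(R+1)/(d\lambda^{2t})$. The bound $\lambda\ge\exp(-4/(d(R+1)))$ gives the result. ∎

### Proof of Theorem 2

A block can be updated by enumerating its configurations. A sweep therefore has expected cost $O(\Lambda)$, where $\Lambda=\sum_B|B|\prod_{i\in B}n_i$. In setting (A), take single vertices as blocks. Then $b=1$ and $\Lambda=2|S|$, and Theorem 1 applies.

In setting (B), define $a$ by $(2a)^{1/(\Delta+1)^2}=1/(16\Delta^4)$. Call $i$ *extreme* if $u_i\notin[a,1-a]$. The blocks are the connected components of the graph that keeps only the edges with an extreme endpoint.

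On an edge between two blocks, $v_i$ and $v_j$ lie in $[a,(1-a)^{1/\Delta}]$. Let $m\le m'$ be positive bounds for the densities of the family on $[a/2,(1-a)^{1/\Delta}]^2$. On such an edge,

$$w^{00}\in[ma^2/4,1],\qquad w^{10},w^{01}\in[ma/2,1],\qquad w^{11}\in[m,m'].$$

Theorem 1 thus applies, with $R$ depending only on $\Delta$ and the family.

In a block of size $k\ge2$, every vertex is extreme or adjacent to an extreme vertex of the block. The block therefore contains at least $k/(\Delta+1)^2$ pairwise nonadjacent extreme vertices. Pairwise nonadjacent variables of a PBC copula are mutually independent, since they depend on disjoint sets of pairs. There are at most $\Delta^{2k}$ connected sets of size $k$ containing $i$, and each has $2^k$ subsets. Hence

$$P(|B(i)|=k)\le(2\Delta^2)^k(2a)^{k/(\Delta+1)^2}=(8\Delta^2)^{-k},\qquad k\ge2.$$

Since $\Lambda\le\sum_i\Delta^{|B(i)|}$, this gives $E\Lambda^2=O(d^2)$. A union bound gives $Eb^6=O(\log^6d)$, where $b$ is the largest block size. By Cauchy–Schwarz, $E[b^3\Lambda]=O(d\log^3d)$. Theorem 1(ii) and $d\le2|S|$ finish the proof. ∎

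### Proof of Theorem 3

For (i), take empirical frequencies over $\lceil2\varepsilon^{-2}\log(32|S|)\rceil$ independent draws, each within $\varepsilon/2$ of $\pi$. Hoeffding's inequality and a union bound over the $4|S|$ frequencies give the claim.

For (ii), we use the standard annealing estimator (see, for instance, [23]). Let $W(\sigma)$ be the sum of $\log r_{ij}$ over the mutual edges between blocks, so that $|W|\le\frac d2\log R$. Put $N=1+\lceil16\,\varepsilon^{-2}d\log R\rceil$. Let $\pi^k$ and $Z_k$ be obtained from (2) by raising the cross-ratios between blocks to the power $k/N$. Then $Z_N=Z$, while $Z_0$ factorizes over the blocks and costs $O(\Lambda)$ operations.

For independent $\sigma^k\sim\pi^k$, set

$$\widehat Z=Z_0\prod_{k=0}^{N-1}e^{W(\sigma^k)/N}.$$

Then $E\widehat Z=Z$, and

$$\frac{E\widehat Z^2}{Z^2}=\prod_{k=0}^{N-1}\frac{Z_kZ_{k+2}}{Z_{k+1}^2}=\frac{Z_0}{Z_1}\,\frac{Z_{N+1}}{Z_N}\le R^{d/N}\le1+\frac{\varepsilon^2}8.$$

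By Chebyshev's inequality, the relative error exceeds $\varepsilon$ with probability at most $1/8$. Theorem 1 applies to each $\pi^k$ with $k<N$, with the same $b$ and $R$. Sampling each of them to within $1/(8N)$ adds at most $1/8$ to the failure probability. The cost is that of $N$ draws, as in Theorem 2. ∎

### Proof of Theorem 4

If $V$ has density $g$ and $f$ is integrable, Markov's inequality gives

$$P\big(|f(V)/g(V)-1|>\varepsilon\big)\le\|f-g\|_1/\varepsilon. \tag{10}$$

Put $\eta=\varepsilon\delta/(6d^4)$, and replace each factor by $(1-\eta)C_{ij}(v_i,v_j)+\eta v_iv_j$. A tilde will refer to this modified model. The two models can be coupled so that they agree with probability at least $1-|S|\eta$. Thus $\|g-\tilde g\|_1\le d^2\eta$.

Call an edge *heavy* at $v$ if $\tilde w_{ij}^{11}>1/\eta$, and define

$$f(v)=\mathbf 1\{\min_iv_i\ge\eta\}\sum_{\sigma:\ \text{all heavy edges are mutual}}\tilde w(v,\sigma).$$

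If $\{ij\}$ is not mutual, then $(V_i,V_j)=(X_{ik},X_{jl})$ for some $(k,l)\ne(j,i)$. For fixed $k$ and $l$, these two variables come from different edges, so they are independent and uniform. The set where the density $\tilde w_{ij}^{11}$ exceeds $1/\eta$ has area at most $\eta$. In the modified model, a given edge is therefore heavy and not mutual with probability at most $d^2\eta$. It follows that $\|\tilde g-f\|_1\le d\eta+|S|d^2\eta$, and so $\|g-f\|_1\le d^4\eta$. By (10), $f(V)$ approximates $g(V)$ to relative error $\varepsilon/3$, except with probability $\delta/2$.

It remains to approximate $f(v)$. It vanishes if $\min_iv_i<\eta$ or if two heavy edges meet. Otherwise, fix the labels at the endpoints of the heavy edges. Then $f(v)$ is an explicit factor times the normalizing constant of a measure in the enlarged class, all of whose edges are non-heavy. On these edges,

$$\tilde w^{00}\in[\eta^3,1],\qquad\tilde w^{10},\tilde w^{01}\in[\eta^2,1],\qquad\tilde w^{11}\in[\eta,1/\eta].$$

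The estimator in the proof of Theorem 3 therefore applies with $b=1$ and $R=\eta^{-5}$. Run it with relative error $\varepsilon/3$ and failure probability $\delta/2$. ∎

### Proof of Theorem 5

The first step adapts a device from cryptography with constant input locality [1]. The second is inspired by the use of anonymous messages to reveal only a sum [13].

*Step 1: three checks per bit.* Discard the zero columns of $H$, for which the required probability is $1/4$. Suppose that column $j$ has its ones in rows $k(j,1),\dots,k(j,w_j)$. Put $z_{j0}=e_j$, and introduce independent fair bits $z_{j1},\dots,z_{jw_j}$. Form the following sums modulo 2, called *checks*:

$$y_{jt}=z_{j,t-1}+z_{jt}\quad(1\le t\le w_j),\qquad y'_k=\sum_{(j,t):\,k(j,t)=k}z_{jt}.$$

Every bit occurs in one, two or three checks. The $y_{jt}$ are independent fair bits, independent of $e$. Since $z_{jt}=e_j+y_{j1}+\dots+y_{jt}$, each $y'_k$ equals $(He)_k$ plus a known sum of the $y_{jt}$. The vector $x$ of all checks can thus be simulated from $He$.

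Let $P_0$ be the law of $x$, and let $P_j$ be its law when $e_j$ is made a fair bit. Then

$$\frac{P_j(x)}{P_0(x)}=\frac23+\frac43\,P(e_j=1\mid He). \tag{11}$$

In particular, $P_0\le2P_j$.

*Step 2: a copula for each law $P_j$, $0\le j\le n$.* Let $L$ be the total number of bits and checks. Take an even integer $Q\ge L$, and put $M=Q^9$ and $p=M^{-4}$. Give each check $c$ its own *bin* of $M$ vertices. The list $S$ has two kinds of members.

- For a bit $z$ occurring in $k$ checks, include each of the $M^k$ sets having one vertex in each corresponding bin, repeated $m_zM^{3-k}$ times.
- For each bin, include each pair of its vertices, repeated $2M^2Q^4$ times.

Say that a factor *fires* if its vector falls in the upper cube. Factors fire independently, each with probability $p$. The number $N_z$ of firing factors attached to $z$ is odd with probability $\frac12\big(1-(1-2p)^{m_zM^3}\big)$. This probability increases with $m_z$ by steps of at most $1/M$, and it is within $e^{-2Q}$ of $1/2$ when $m_z=QM$. Choose $1\le m_z\le QM$ so that it is within $1/Q$ of the probability that $z=1$. Then $EN_z\le Q$.

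The number $G_c$ of firing pairs of the second kind in bin $c$ is binomial, with mean at most $Q^4$ and variance at least $Q^4/2$. Its law does not depend on $j$.

Let $V_i=U_i^{1/n_i}$ and $F=\{i:V_i>1-p\}$. Every vertex satisfies $n_ip\le(LQ+2Q^4)/M\le3Q^4/M$. The probability that two firing factors share a vertex is therefore at most $LM(3Q^4/M)^2=9L/Q$. Given a firing pattern with no such overlap, bin $c$ contains $2G_c+\sum_{z\in c}N_z$ points of $F$. Moreover, on the box determined by $F$, the vector $V$ has the explicit density

$$f_{j,F}(v)=\prod_{i\in F}\frac1p\ \prod_{i\notin F}\frac{n_iv_i^{n_i-1}}{(1-p)^{n_i}}.$$

*Step 3: the copula reveals only the checks.* Define an ideal set $F^*$ as follows. Draw $x\sim P_j$ and, independently, the $G_c$. In each bin $c$, choose a uniformly random subset of size $x_c+2\min(G_c,M/2-1)$.

A binomial law is unimodal, so shifting $G_c$ by one changes its law by $\max_kP(G_c=k)=O(Q^{-2})$ in total variation. Also, $\sum_c\sum_{z\in c}EN_z\le3LQ$. Replacing every $\sum_{z\in c}N_z$ by its parity therefore changes the joint law of the bin counts by $O(L/Q)$. The errors in the laws of the bits contribute $O(L/Q)$ as well, and so does the truncation of $G_c$, by Markov's inequality.

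By symmetry within bins, $F$ and $F^*$ are both uniform given their bin counts. It follows that the density $g_j$ of $V$ satisfies

$$\|g_j-g_j^*\|_1=O(L/Q),\qquad g_j^*(v)=P_j(x(F))\,\psi(F)\,f_{j,F}(v). \tag{12}$$

Here $F=\{i:v_i>1-p\}$, and $x(F)$ is the vector of parities of its bin counts. The factor $\psi(F)=P(F^*=F\mid x=x(F))$ does not depend on $j$.

*Step 4: decoding.* Given $He$, simulate $x$ and then $F^*$. For each $j$, draw a point with density $f_{j,F^*}$ and run the assumed algorithm on the $j$-th copula at the corresponding $u$. Convert the answer into a value of $g_j$, and divide it by $f_{j,F^*}$.

Suppose first that $x\sim P_j$. By (10) and (12), the result approximates $P_j(x)\psi(F^*)$ to relative error $O(\varepsilon)$, except with probability $\delta+O(L/(Q\varepsilon))$. In fact $x\sim P_0\le2P_j$, which at most doubles this probability.

Dividing the $j$-th result by the $0$-th gives (11) to within $O(\varepsilon)$. Take $\varepsilon$ a small multiple of $\gamma$, $\delta$ a small multiple of $\gamma/n$, and $Q$ a large multiple of $nL/\gamma^2$. Since $L=O(n^2)$, all sizes are polynomial. A union bound over $j$ proves the first claim.

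For learning parity with noise in dimension $k$, use $n=10k$ rows of $A$, and choose $H$ whose kernel is the column space of $A$. Applying $H$ to the observed vector gives $He$. The rate $1/10$ is below the capacity, about $0.188$, of the binary symmetric channel with error probability $1/4$. By the channel coding theorem for random linear codes, the conditional probability of the true $e$ given $(H,He)$ tends to one in probability. Rounding the computed probabilities therefore recovers $e$ with probability at least $1-\gamma-o(1)$, for any fixed $\gamma<1/4$. The matrix $A$ has rank $k$ with probability tending to one, so the secret then follows by Gaussian elimination. ∎
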